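# Estimating the Maximum Level of Reference-Based Almost Stochastic Dominance at a Nearly Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference-based almost stochastic dominance (RSD) compares lotteries over an $\mathcal L_2$ neighborhood of an assessed utility function. We determine the order of the radius needed to absorb assessment error. We consider RSD of fixed order $m\ge2$, without its auxiliary pointwise envelope. The reference is the least squares fit to $n$ assessments of a utility function in the $m$th order class, with independent sub-Gaussian errors. The assessment points are arbitrary for $m=2$ and approximately uniform for $m\ge3$. With high probability, this reference gives the maximum dominance level of every pair of lotteries with $k$ outcomes to within $O(\sqrt{k\log n/n})$. A radius of that order therefore certifies only true preferences, although it can be far too small to contain the true utility. For equally spaced points, a version with one further logarithmic factor covers distribution functions whose difference has $k$ convex or concave pieces. For the uniform grid norm, Gaussian errors and $k\le n^\zeta$ with $\zeta<1/(2m+1)$, the rate $\sqrt{k\log n/n}$ is optimal, even if the assessment points may be chosen adaptively.

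## 1 Introduction

Stochastic dominance of order $m$ prefers $X$ to $Y$ when $\mathbb E[u(X)]\ge\mathbb E[u(Y)]$ for all increasing utility functions whose first $m$ derivatives alternate in sign. Unanimity over so large a class leaves many choices undecided (Leshno and Levy 2002). Consider two tickets:

- $X$ pays \$1 with probability 80% and nothing otherwise;
- $Y$ pays \$0.50 for sure.

No order of stochastic dominance ranks them. Hu and Stepanyan (2015, 2017) introduced reference-based almost stochastic dominance (RSD), which requires unanimity only within $\mathcal L_2$ distance $\epsilon$ of a reference utility assessed from the decision maker. The supremum of the radii at which $X$ is preferred is the *maximum dominance level*. The radius is meant to protect a comparison against errors in the assessment. Their work leaves open which radius provides that protection.

The obvious choice makes the neighborhood contain the true utility. With $n$ noisy assessments and a uniformly weighted norm, this requires a radius of order at least $n^{-m/(2m+1)}$ in the worst case, or $n^{-2/5}$ for concave utilities. We show that much less is needed. We treat RSD of fixed order $m\ge2$ without its pointwise envelope, and assume that the true utility belongs to the $m$th order class.

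Theorem 1 states that the least squares reference determines the maximum dominance levels of all pairs with $k$ outcomes to within $O(\sqrt{k\log n/n})$. It assumes independent sub-Gaussian errors and, for $m\ge3$, approximately uniform assessment points. It holds in finite samples, without further smoothness or strict curvature, and includes levels near zero, where a preference is in doubt. Theorem 2 treats lotteries with piecewise monotone density differences, for equally spaced points and with one further logarithmic factor. Theorem 3 shows that no assessment procedure improves the rate of Theorem 1, for the uniform grid norm, Gaussian errors and $k\le n^\zeta$ with $\zeta<1/(2m+1)$. In that setting RSD is a rate-optimal way to turn noisy assessments into simultaneously valid preference statements.

In distributionally robust optimization, Blanchet et al. (2019), Lam (2019) and Gao (2023) showed that an ambiguity set need not cover the true distribution. Our results are an analogue for sets of utility functions, as used in preference robust optimization (Armbruster and Delage 2015). Chen and Liu (2026) estimate a utility function from choices with response error. Tests of almost dominance such as those of Baíllo et al. (2024) concern sampling error in the lotteries.

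The closest mathematical work is in shape-constrained regression. Dümbgen (2003), Davies et al. (2009) and Cai et al. (2013) construct confidence statements for function values from local averages at many scales. Yang and Barber (2019) bound local averages of the isotonic estimator. Banerjee and Wellner (2001) obtain the limit law of the likelihood ratio for one value of a monotone function, and Doss (2019) gives partial results for a concave function. Under general linear constraints, calibrating a least squares ball as if there were one parameter can fail (Batlle et al. 2023). We know of no earlier nearly parametric bound for the maximum dominance level that holds uniformly over utilities and lotteries.

Perturbing an estimator at its knots goes back at least to Groeneboom et al. (2001). The higher-order approach of Balabdaoui and Wellner (2007) meets an obstacle when knots coalesce (Balabdaoui et al. 2013). Our main tool is a one-sided perturbation whose size does not depend on the spacing of the knots. We apply it both to the reference and to the worst-case utility. We also use the hole-filling iteration of Widman (1971). The resulting geometric decay resembles that of spline projections (Douglas et al. 1975).

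Section 2 gives the model. Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bound. Section 6 applies the results to RSD constrained optimization, and Section 7 lists what remains open.

## 2 RSD with an Assessed Reference Utility

Fix $m\ge2$ and let all lotteries take values in $[0,1]$. Let $\mathfrak U^m$ be the set of functions $u:[0,1]\to[0,1]$ that are continuous on $(0,1]$ and satisfy

- (A1) $(-1)^{j-1}u^{(j)}\ge0$ on $(0,1)$ for $j=1,\dots,m$, in the sense of distributions;
- (A2) $u(0)=0$ and $u(1)=1$.

Let $\|\cdot\|$ be the norm of $\mathcal L_2(\mu)$ for a probability measure $\mu$. For a pair $(X,Y)$, write $\Pi(u):=\mathbb E[u(X)-u(Y)]$.

**Definition 2.1.** For a reference $r\in\mathfrak U^m$ and $\epsilon\ge0$, we write $X\succeq^\epsilon_{(m)}Y$ w.r.t. $r$ if $\Pi(u)\ge0$ for all $u\in\mathfrak U^m$ with $\|u-r\|\le\epsilon$. The maximum dominance level is
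$$\mathcal E(X,Y;r):=\inf\{\|u-r\|:u\in\mathfrak U^m,\ \Pi(u)<0\},\qquad\inf\emptyset:=1 .$$

This follows Hu and Stepanyan (2015), with level zero assigned when $\Pi(r)<0$. We make two changes. We use the pointwise closure of their smooth class. We also omit their envelope $u\le Mr/(1-\epsilon)$, which serves to control continuity at zero. Assessments cannot identify this envelope, because utilities that agree at all assessed points can have an unbounded ratio near zero.

The class $\mathfrak U^m$ is convex and compact under pointwise convergence. By Taylor's formula at $1$, it consists of the probability mixtures of
$$1-(1-x)^j\quad(1\le j<m),\qquad 1-(1-x/t)_+^{m-1}\quad(0<t<1),\qquad \mathbf 1_{\{x>0\}} .$$
We call a finite mixture a *spline*. Its *knots* are the values $t$ with positive weight. By Carathéodory's theorem, each member of $\mathfrak U^m$ agrees with some spline on any given finite set. By monotonicity, each member is also a pointwise limit of splines.

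If $u\in\mathfrak U^m$ and $p$ is a polynomial of degree less than $m$, then $u-p$ has at most $m$ monotone pieces on $(0,1]$. Indeed, its derivative of order $m-1$ is monotone, and each integration adds at most one piece.

The decision maker has an unknown utility $u^*\in\mathfrak U^m$. At fixed points $x_1\le\dots\le x_n$ in $(0,1]$ we observe
$$y_i=u^*(x_i)+e_i .$$
The errors are independent and satisfy $\mathbb E\exp(te_i)\le\exp(\sigma^2t^2/2)$ for all real $t$, where $\sigma>0$. We take $\mu$ to be the empirical measure of the $x_i$. The reference $\hat u$ is any minimizer of $\sum_i(y_i-u(x_i))^2$ over $\mathfrak U^m$. Its values at the $x_i$ are unique, and $\mathcal E(X,Y;\hat u)$ depends only on them.

The next proposition shows that the true level limits what any method can establish.

**Proposition 1.** *Let the errors be $N(0,\sigma^2)$, and suppose that $\Pi(u)<0$ for some $u\in\mathfrak U^m$. Suppose a test asserts that $X$ is preferred with probability at most $\alpha$ under every such $u$. Under $u^*$, it makes this assertion with probability at most*
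$$\Phi\big(\Phi^{-1}(\alpha)+\sqrt n\,\mathcal E(X,Y;u^*)/\sigma\big),$$
*where $\Phi$ is the standard normal distribution function.*

*Proof:* For each $u$ with $\Pi(u)<0$, the Neyman–Pearson lemma gives this bound with $\|u-u^*\|$ in place of $\mathcal E$. Take the infimum over $u$. $\square$

## 3 Estimation of the Maximum Dominance Level

### 3.1 A Uniform Error Bound

For $m\ge3$ we assume that there are $\kappa\ge1$ and $\rho>0$ such that
$$\kappa^{-1}|I|-\rho\le\mu(I)\le\kappa|I|+\rho\qquad\text{for every interval }I\subseteq(0,1].\tag{D}$$
The points $x_i=i/n$ satisfy (D) with $\kappa=1$ and $\rho=1/n$. By *approximately uniform* we mean that $\kappa$ is bounded and $\rho=O(\log n/n)$. For $m=2$ we make no assumption on the points, and $\rho$ may be any nonnegative number, including zero. For $\alpha\in(0,1)$, put
$$\eta:=\sigma\sqrt{\frac{24\log(6n^3/\alpha)}{n}}+\sqrt\rho .$$
A pair *has $k$ outcomes* if the union of its two supports contains at most $k$ points of $(0,1)$.

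**Theorem 1.** *Suppose that $m=2$, or that $m\ge3$ and (D) holds. For every $u^*\in\mathfrak U^m$, with probability at least $1-\alpha$,*
$$|\mathcal E(X,Y;\hat u)-\mathcal E(X,Y;u^*)|\le C\sqrt k\,\eta$$
*simultaneously for all $k\ge1$ and all pairs with $k$ outcomes. The constant $C$ depends only on $m$ and $\kappa$, and is absolute for $m=2$.*

The proof rests on five lemmas. Throughout, $C$ denotes a constant of this kind whose value may change. We write $\langle\cdot,\cdot\rangle_J$ and $\|\cdot\|_J$ for the inner product and norm restricted to $J$, without renormalization. In particular, $\langle e,f\rangle_J=n^{-1}\sum_{x_i\in J}e_if(x_i)$. Total variation is denoted by $\operatorname{var}$.

Only the values of $u^*$ and $\hat u$ at the $x_i$ matter. We may therefore assume that both are splines. Put
$$d:=\hat u-u^* .$$

The first lemma is a standard type of bound for monotone cones (cf. Bellec 2018).

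**Lemma 3.1.** *With probability at least $1-\alpha$, we have $|\langle e,f\rangle_J|\le\eta\|f\|_J$ for every interval $J$ and every $f$ that is monotone on $J$.*

*Proof:* Fix an index $a$. Divide $a,\dots,n$ into consecutive groups $G_0,G_1,\dots$ of sizes $1,2,4,\dots$, the last possibly incomplete. Let $2^{j/2}Z_j$ be the largest absolute initial partial sum of the errors in $G_j$. The $Z_j$ are independent. Doob's inequality gives $P(Z_j>t)\le2\exp(-t^2/2\sigma^2)$, so $\mathbb E\exp(Z_j^2/4\sigma^2)\le3$. There are at most $1+\log_2n$ groups, and hence
$$P\Big(\sum_jZ_j^2>4\sigma^2t\Big)\le3n^2\exp(-t).$$
For $f_a\ge\dots\ge f_n\ge0$, summation by parts gives
$$\Big|\sum_{i\ge a}e_if_i\Big|\le\sum_j2^{j/2}f_{\min G_j}Z_j\le\Big(3\sum_if_i^2\Big)^{1/2}\Big(\sum_jZ_j^2\Big)^{1/2}.$$
Take $t=\log(6n^3/\alpha)$ and a union bound over $a$ and both directions. Applying the result to the positive and negative parts of $f$ costs a factor $\sqrt2$. $\square$

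For the rest of Sections 3 and 4 we work on this event. If $u\in\mathfrak U^m$, $\deg p<m$, and $\psi:J\to[0,1]$ is monotone or unimodal, then
$$|\langle e,\psi(u-p)\rangle_J|\le\sqrt m\,\eta\,\|u-p\|_J .\tag{1}$$
To see this, integrate over the level intervals of $\psi$ and split $u-p$ into monotone pieces.

### 3.2 Local Perturbations of a Utility Function

Write $Df:=(-1)^{m-1}f^{(m)}$. A continuous function $f$ on $(0,1]$ is *admissible* for a spline $w$ if $Df$ is a finitely supported measure on $(0,1)$ whose negative atoms all lie at knots of $w$. We call the locations of its atoms *breakpoints*. For example, $v-w$ is admissible for every spline $v$.

Suppose that $\chi$ is admissible and that, near each end of $(0,1]$, it equals either $0$ or $v-w$ for a spline $v$. Set $\chi(0)=0$. Then
$$w+\tau\chi\in\mathfrak U^m\qquad\text{for all small }\tau>0.\tag{2}$$
Indeed, $u=w+\tau\chi$ has $Du\ge0$ and agrees with a member of $\mathfrak U^m$ near each end. By downward induction on $j<m$, the function $(-1)^{j-1}u^{(j)}$ is nonincreasing and is nonnegative near $1$. It is therefore nonnegative everywhere.

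**Lemma 3.2.** *Let $T$ be an interval with closure in $(0,1)$ whose interior contains at least $m+1$ knots of $w$. Let $f$ be admissible for $w$. There are functions $\psi$ and $s$ such that $\psi f+s$ is admissible, $\psi$ passes monotonically from $0$ to $1$ within a compact subset of the interior of $T$, and $s$ vanishes outside that subset. We may also require either one of the following:*

*(i) $\operatorname{var}(s)\le C|T|^{-1}\int_T|f|\,dx$, and every breakpoint of $\psi f+s$ is a breakpoint of $f$ or a knot of $w$;*

*(ii) in the case $m=2$, $s$ is affine on one interval, vanishes elsewhere, and satisfies $|s|\le|f|$.*

*The same holds with $\psi$ passing from $1$ to $0$.*

*Proof:* (i) Rescale $T$ to the unit interval, and fix a smooth increasing step $\psi$ that is constant near both endpoints. Define
$$s_0(x):=\sum_{j=1}^m(-1)^j\binom mj\int_0^x\psi^{(j)}(t)\frac{(x-t)^{j-1}}{(j-1)!}f(t)\,dt .$$
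Integration by parts gives
$$\psi(x)f(x)+s_0(x)=\int_0^x\frac{(x-t)^{m-1}}{(m-1)!}\,\psi(t)\,f^{(m)}(dt).$$
Thus $D(\psi f+s_0)=\psi\,Df$. To the right of the support of $\psi'$, the function $s_0$ is a polynomial $q$ of degree less than $m$. The definition of $s_0$ shows that
$$\operatorname{var}_T(s_0)+\sup_T|q|\le C\int_T|f|\,dx .$$

Choose knots $t_1<\dots<t_m$ of $w$ inside $T$. We claim that some combination $s_1$ of the functions $(x-t_i)_+^{m-1}$ equals $q$ for $x\ge t_m$ and satisfies $\operatorname{var}_T(s_1)\le C\sup_T|q|$.

The polynomials $(x-z)^{m-1}$, $z\in\{1/m,2/m,\dots,1\}$, form a fixed basis, so it suffices to treat one of them. Take
$$s_1(x):=\sum_{j=0}^{m-1}[t_1,\dots,t_{j+1}](x-\cdot)_+^{m-1}\ \prod_{i\le j}(z-t_i),$$
where brackets denote divided differences. For $x\ge t_m$ this is Newton's interpolation formula for $(x-z)^{m-1}$. By the Hermite–Genocchi formula (see de Boor 2001),
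$$[t_1,\dots,t_{j+1}](x-\cdot)_+^{m-1}=(-1)^j\binom{m-1}{j}\,\mathbb E\,(x-\xi_j)_+^{m-1-j},\tag{3}$$
where $\xi_j$ is a random convex combination of $t_1,\dots,t_{j+1}$, and $(\cdot)^0_+$ is the indicator of positivity. Each term is monotone in $x$ and bounded by $2^m$ on $T$, however close the knots are. This proves the claim.

Set $s=s_0-s_1$. Then $D(\psi f+s)$ equals $\psi\,Df$ plus atoms at knots of $w$, as required. For a decreasing step, use $(1-\psi,-s)$.

(ii) Here an admissible function is a continuous piecewise affine function that is concave away from the knots of $w$. Take consecutive knots $t_1<t_2<t_3$ inside $T$. Let $[a,b]=[t_1,t_2]$ if $f(t_2)\le0$, and $[a,b]=[t_2,t_3]$ otherwise. Then $f$ is concave on $[a,b]$, and $f(a)\ge0$ or $f(b)\le0$.

We use $\psi=\mathbf 1_{\{x>z\}}$. For $z>a$, let $L_z$ be the segment from $(a,0)$ to $(z,f(z))$, extended by zero outside $(a,z]$. One of the following cases applies.

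- If $f(a),f(b)\ge0$, take $z=b$ and $s=L_b$. Concavity gives $0\le s\le f$ on $[a,b]$.
- If $f(b)\le0$ and $f\ge0$ somewhere on $[a,b]$, let $z$ be the last such point and take $s=0$. Then $f(z)=0$ and $f\le0$ on $[z,b]$.
- If $f<0$ on $[a,b]$, let $z$ maximize $f(x)/(x-a)$ on $(a,b]$ and take $s=L_z$. The line containing $L_z$ lies between $f$ and $0$ on $[a,b]$.

In each case $\psi f+s$ is continuous, is concave on $[a,b]$, vanishes to the left of $a$, and equals $f$ to the right of $b$. Reflection gives the decreasing step. $\square$

In this section we use construction (ii) for $m=2$ and construction (i) for $m\ge3$.

**Lemma 3.3.** *If, in addition, $|f|\le1$ on $T$ and $\operatorname{var}_T(f)\le2$, then*
$$\|s\|_T\le C(\|f\|_T+\eta),\qquad|\langle e,s\rangle_T|\le C\eta(\|f\|_T+\eta).$$

*Proof:* For $m=2$ this follows from (ii) and Lemma 3.1. Let $m\ge3$. Writing $s$ as an integral of indicators of intervals shows that both $\|s\|_T$ and $|\langle e,s\rangle_T|/\eta$ are at most $\mu(T)^{1/2}\operatorname{var}(s)$.

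If $|T|\le\rho$, then (D) and (i) bound this quantity by $C\sqrt\rho$. Otherwise $\mu(T)\le(\kappa+1)|T|$, and they bound it by $C(\int_Tf^2dx)^{1/2}$. The set $\{f^2>t\}\cap T$ is a union of $N(t)$ intervals, where $\int_0^1N(t)\,dt\le1+\operatorname{var}_T(f^2)\le5$. Applying (D) to these intervals and integrating over $t$ gives $\int_Tf^2dx\le\kappa(\|f\|_T^2+5\rho)$. Finally, $\rho\le\eta^2$. $\square$

The additional hypothesis holds for $f=\pm1$ and for any difference of two members of $\mathfrak U^m$.

A *cell partition* of $(a,b]$ for $w$ consists of consecutive nonempty intervals $Q_1,\dots,Q_N$, open on the left and closed on the right. Each *inner* cell, with $1<j<N$, has exactly $m+1$ knots in its interior. Each *end* cell has at most $m+1$. Such a partition always exists, and $w$ has at most $m+2$ polynomial pieces on each cell.

To *cut off* $f$, we choose some inner cells as *transition cells* and apply Lemma 3.2 on them, alternately rising and falling. This gives an admissible function $\chi=\psi f+s$ that equals $0$ or $f$ on each remaining cell.

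### 3.3 Local Error of the Reference Utility

Fix a cell partition of $(0,1]$ for $\hat u$.

**Lemma 3.4.** *Every cell $Q$ satisfies $\|d\|_Q\le C\eta$.*

*Proof:* Cut off $f=u^*-\hat u=-d$. By (2) and the optimality of $\hat u$, we have $\langle e-d,-\psi d+s\rangle\le0$. Lemma 3.3 gives
$$\langle d,\psi d\rangle\le\langle e,\psi d\rangle+C\sum_T\big(\|d\|_T^2+\eta^2\big),\tag{4}$$
where $T$ runs over the transition cells.

Let $W_j$ be the union of the cells at index distance at most $j$ from $Q$, and put $S_j=\|d\|_{W_j}^2$. Take $\psi=1$ on $W_j$. On each side, use the next cell as a transition cell if it is inner, and keep $\psi=1$ on it if it is an end cell. Then $\psi=0$ outside $W_{j+1}$.

The spline $\hat u$ has at most $(2j+3)(m+2)$ polynomial pieces in $W_{j+1}$. Applying (1) with $u=u^*$ on each piece, we obtain from (4)
$$S_j\le C_0(S_{j+1}-S_j)+C\eta^2+C\eta\sqrt{(j+1)S_{j+1}} .$$
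Young's inequality yields
$$S_j\le\vartheta S_{j+1}+C(j+1)\eta^2,\qquad\vartheta=\frac{C_0+1/2}{C_0+1}<1 .$$
Since $S_j\le1$ for all $j$, iteration gives $S_0\le C\eta^2\sum_{j\ge0}(j+1)\vartheta^j$. $\square$

**Lemma 3.5.** *Let $J\subseteq(0,1]$ be an interval, let $w$ be a spline with no knot in the interior of $J$, and let $r\in\{u^*,\hat u\}$. Then*
$$\|d\|_J^2+|\langle d,r-w\rangle_J|\le C\eta(\|r-w\|_J+\eta).\tag{5}$$
*Moreover, every interval $J\subseteq(0,1]$ satisfies*
$$|\langle d,1\rangle_J|\le C\eta(\mu(J)^{1/2}+\eta).\tag{6}$$

*Proof:* If $J$ meets at most four cells of $\hat u$, use Lemma 3.4 and the Cauchy–Schwarz inequality.

Otherwise, let $\psi$ rise on the second cell met by $J$ and fall on the second to last. Both are inner cells contained in $J$. Let $B$ be the part of $J$ in its first two and last two cells. Then $\|d\|_B\le C\eta$, the correction $s$ is supported in $B$, and $\psi=1$ on $J\setminus B$.

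Let $p$ be the polynomial equal to $w$ on $J$. Since $d=(\hat u-p)-(u^*-p)$, inequalities (4) and (1) give
$$\|d\|_J^2\le C\eta^2+C\eta\big(2\|r-w\|_J+\|d\|_J\big).$$
This proves the bound on $\|d\|_J^2$ in (5).

Next, each of $f=\pm(\hat u-p)$ and $f=\pm1$ is admissible for $\hat u$. Cut it off on the same two cells. Optimality gives $\langle e-d,\psi f+s\rangle\le0$, and hence
$$\langle d,f\rangle_J\ge\langle d,(1-\psi)f\rangle_B+\langle e,\psi f\rangle+\langle e-d,s\rangle\ge-C\eta(\|f\|_J+\eta).$$
Using both signs proves (6), and proves (5) for $r=\hat u$.

For $r=u^*$, write $u^*-w=(\hat u-w)-d$. The bound on $\|d\|_J^2$ gives $\|\hat u-w\|_J\le C(\|u^*-w\|_J+\eta)$, and (5) follows. $\square$

### 3.4 Relationship between the Estimated and True Levels

Inequality (5) controls one polynomial piece of a worst-case utility, but there may be many pieces. We show that their contributions decay geometrically between consecutive outcomes, until a part remains that can be cut out.

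*Proof of Theorem 1:* Fix $S\subset(0,1)$ with $|S|\le k$ and fix $v\in\mathfrak U^m$. Let
$$\mathfrak C:=\{u\in\mathfrak U^m:u=v\text{ on }S\}.$$
If $S$ contains the outcomes of a pair in $(0,1)$, then $\{u\in\mathfrak U^m:\Pi(u)<0\}$ is a union of such sets. It therefore suffices to compare the distances from $u^*$ and $\hat u$ to $\mathfrak C$.

Let $(r,\tilde r)$ be either ordering of $(u^*,\hat u)$. Let $w,\tilde w\in\mathfrak C$ be splines nearest to $r,\tilde r$, respectively. Put
$$g:=r-w,\qquad\tilde g:=\tilde r-\tilde w,\qquad\beta:=\sqrt k\,\eta .$$
We prove that $\|g\|\le\|\tilde g\|+C\beta$. By optimality, $\langle g,\chi\rangle\le0$ whenever $\chi$ satisfies the hypotheses of (2) and vanishes on $S$.

*Step 1: geometric decay.* The points of $S$ divide $(0,1]$ into at most $k+1$ intervals $G=(a,b]$. Take a cell partition of each $G$ for $w$, and put $a_l=\|g\|_{Q_l}^2$. For inner indices $i<j$, cut off $g$ with $\psi$ rising on $Q_i$ and falling on $Q_j$. Then $\langle g,\psi g+s\rangle\le0$, so Lemma 3.3 gives
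$$\sum_{l=i}^ja_l\le C(a_i+a_j+\eta^2).\tag{7}$$

Call an inner cell *small* if $a_l\le\eta^2$. If $G$ has at least two small cells, define its *core* as the union of all cells from the first small cell to the last, inclusive. Otherwise its core is empty. By (7), the norm of $g$ on the core is at most $C\eta$.

Outside the core there are at most two end cells, at most one small cell, and at most two runs of consecutive inner cells with $a_l>\eta^2$. Within such a run, (7) becomes $\sum_{l=i}^ja_l\le C_1(a_i+a_j)$ with $C_1>1$. Deleting the two extreme cells thus multiplies the sum by at most $1-1/C_1$. A cell at index distance $q$ from the nearer end of its run therefore satisfies
$$\eta^2<a_l\le(1-1/C_1)^q\,\|g\|_G^2 .$$
Summing over the cells of $G$ outside its core gives
$$\sum_Q(\|g\|_Q+\eta)\le C(\|g\|_G+\eta).$$

Let $R$ be the complement in $(0,1]$ of all the cores. Apply (5) to the polynomial pieces of $w$ in each cell of $R$. Summing over $G$ with the Cauchy–Schwarz inequality, we obtain
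$$|\langle d,g\rangle_R|\le C\beta(\|g\|+\beta),\qquad\|g\|^2\le\|g\|_R^2+C\beta^2.\tag{8}$$

*Step 2: removing the cores.* Cut off
$$f:=\tilde w-w=g-\tilde g+(\tilde r-r)$$
with $\psi=1$ on $R$, falling on the first cell of each core and rising on its last cell. The resulting $\chi$ vanishes on $S$, because $S\subset R$ and $f=0$ on $S$. Hence $\langle g,\chi\rangle\le0$.

On each transition cell $T$ we have $\|g\|_T\le\eta$, and so $\|d\|_T\le C\eta$ by (5). Since $\tilde r-r=\pm d$, Lemma 3.3 gives $\|\chi\|_T\le C(\|\tilde g\|_T+\eta)$. There are at most $2(k+1)$ transition cells. Thus
$$\langle g,f\rangle_R\le\sum_T\|g\|_T\|\chi\|_T\le C\beta(\|\tilde g\|+\beta).$$
Substituting the expression for $f$ and using (8), we find
$$\|g\|^2\le\|g\|\,\|\tilde g\|+C\beta(\|g\|+\|\tilde g\|+\beta).$$
If $\|g\|\ge\max\{\|\tilde g\|,\beta\}$, division by $\|g\|$ gives $\|g\|\le\|\tilde g\|+3C\beta$. Otherwise the desired bound is immediate. $\square$

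## 4 Lotteries with Densities

Let $F_X$ and $F_Y$ be the distribution functions. A pair *has $k$ pieces* if at most $k-1$ points divide $(0,1)$ into open intervals on each of which $F_X-F_Y$ is convex or concave. Atoms at the division points and at $0$ and $1$ are allowed, as are unbounded densities.

**Theorem 2.** *Let $m\ge2$, $x_i=i/n$ and $\rho=1/n$, and suppose that $\eta\le1/2$. For every $u^*\in\mathfrak U^m$, with probability at least $1-\alpha$,*
$$|\mathcal E(X,Y;\hat u)-\mathcal E(X,Y;u^*)|\le C\sqrt k\,\eta\log(1/\eta)$$
*simultaneously for all $k\ge1$ and all pairs with $k$ pieces. The constant depends only on $m$.*

Write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the Lebesgue inner product and norm, and put $L=\log(1/\eta)$. We first transfer our bounds to this norm.

**Lemma 4.1.** *If $f$ is a difference of two members of $\mathfrak U^m$, then*
$$\big|\|f\|-\|f\|_2\big|\le\sqrt{5/n}.\tag{9}$$
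*If $f$ is bounded and monotone on an interval $J$, then*
$$|(d,f)_J|\le C\eta\sqrt L\,\|f\|_{2,J}.\tag{10}$$

*Proof:* The two measures differ by at most $1/n$ on each interval. The two integrals of a continuous function $h$ over an interval therefore differ by at most $(\sup|h|+\operatorname{var}h)/n$. Taking $h=f^2$ proves (9).

Taking $h=d$, and using (6) and $|d|\le1$, gives
$$\Big|\int_Jd\,dx\Big|\le C\min\{|J|,\eta|J|^{1/2}\}\le C\eta\int_0^{|J|}(t+\eta^2)^{-1/2}dt .$$
Suppose that $f\ge0$ is nonincreasing on an interval with left endpoint $a$. Integrating over its level sets bounds $|(d,f)_J|$ by $C\eta\int_0^{|J|}f(a+t)(t+\eta^2)^{-1/2}dt$. The Cauchy–Schwarz inequality gives (10). Reflection and a split into positive and negative parts give the general case. $\square$

*Proof of Theorem 2:* By (9), we may compute both levels in the Lebesgue norm. We may assume that $\Pi$ is negative somewhere on $\mathfrak U^m$. By bounded convergence, the infimum defining each level may be restricted to splines.

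Let $(r,\tilde r)$ be either ordering of $(u^*,\hat u)$, and let $\tilde w$ be a spline with $\Pi(\tilde w)<0$. The splines whose knots are among those of $r$ and $\tilde w$ form a polytope $\mathfrak P$. Let $w$ minimize $\|r-u\|_2$ over $u\in\mathfrak P$ subject to $\Pi(u)\le\Pi(\tilde w)$, and put $g=r-w$. Since $(g,\tilde w-w)\le0$,
$$\|g\|_2^2\le\|g\|_2\|\tilde r-\tilde w\|_2+|(d,g)| .$$
With $\beta=\sqrt k\,\eta L$, it suffices to prove
$$|(d,g)|\le C\beta(\|g\|_2+\beta).\tag{11}$$
Indeed, this gives $\|g\|_2\le\|\tilde r-\tilde w\|_2+C\beta$. As $\Pi(w)<0$, taking the infimum over $\tilde w$ then proves the theorem.

*Step 1: subdivision.* The constraints are linear, so there is $\lambda\ge0$ with $(g,u-w)\le\lambda\Pi(u-w)$ for all $u\in\mathfrak P$. On each of the $k$ pieces, $\lambda(F_X-F_Y)$ has a monotone right derivative $b$. By (2),
$$(g-b,\chi)\le0\tag{12}$$
for every admissible $\chi$ that is compactly supported in one piece and has its breakpoints among the knots of $r$ and $w$.

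Ignoring endpoints, divide the pieces into at most $CkL$ open intervals $J$ of three types:

- $|b|\le\eta$ on $J$;
- $b$ has constant sign and $\gamma\le|b|\le2\gamma$ on $J$, for some $\gamma>0$;
- $b$ has constant sign and $|b|>1$ on $J$.

Fix $J$ and put $\Gamma=\|g\|_{2,J}+\eta$. We show that
$$|(d,g)_J|\le C\eta\sqrt L\,\Gamma.\tag{13}$$
Summing (13) over $J$ with the Cauchy–Schwarz inequality gives (11).

On any subinterval of $J$ with at most $m+1$ interior knots of $w$, the function $g$ has a bounded number of monotone pieces. By (10), its contribution obeys the bound in (13). We may therefore assume that $J$ contains more than $m+1$ knots, and consider only $I=(t_-,t_+]$, where $t_-$ and $t_+$ are its first and last knots.

Take the normalized B-spline $B$ of degree $m-1$ on $m+1$ of these knots, including $t_-$ and $t_+$. It is supported on the closure of $I$, and satisfies $0\le B\le1$ and $\int B\,dx=|I|/m$ (de Boor 2001). Both $B$ and $-B$ are admissible, so (12) gives $(b,B)=(g,B)$. Since $|g|\le1$, this excludes the third type. For the second type it gives $\gamma|I|/m\le\|g\|_{2,I}|I|^{1/2}$. In both remaining cases,
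$$|I|^{1/2}\sup_{\overline I}|b|\le C\Gamma.\tag{14}$$

*Step 2: summable local errors.* Take a cell partition $Q_1,\dots,Q_N$ of $I$ for $w$. The end cells are covered by Step 1, so all indices below are inner. Let $o_l$ be $|Q_l|^{1/2}$ times the oscillation of $b$ on $\overline{Q_l}$. Monotonicity and (14) give $\sum_lo_l\le C\Gamma$.

Formula (3) with $j=m-1$ provides a monotone step from $0$ to $1$ inside each inner cell, with breakpoints at knots of $w$. Combining these steps gives a monotone function $b_1$ that equals $b$ at the endpoints of the inner cells. Both $b_1$ and $-b_1$ are admissible, and $\|b-b_1\|_{2,Q_l}\le o_l$.

Put $f=g-b_1$ and $a_l=\|f\|_{2,Q_l}^2$. Then $f$ is admissible and $\sum_la_l\le C\Gamma^2$. Cut off $f$ by Lemma 3.2(i), rising on $Q_i$ and falling on $Q_j$. On each transition cell $T$ we have $\|s\|_{2,T}\le C\|f\|_{2,T}$. Since $g-b=f+(b_1-b)$, inequality (12) and Young's inequality give
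$$\sum_{i<l<j}a_l\le C_2\Big(a_i+a_j+\sum_{l=i}^jo_l^2\Big).$$
Fix $l$, let $q=\min\{l-2,N-1-l\}$, and put $S_i=\sum_{|j-l|\le i}a_j$. With $\vartheta=C_2/(C_2+1)$, we get
$$S_i\le\vartheta S_{i+1}+\sum_{|j-l|\le i+1}o_j^2\qquad(0\le i<q).$$
Iteration yields $a_l\le C\vartheta^q\Gamma^2+C\sum_j\vartheta^{|j-l|}o_j^2$. Taking square roots and summing gives $\sum_l\sqrt{a_l}\le C\Gamma$.

*Step 3: conclusion.* On each inner cell, let $b_0$ equal the value of $b$ at the right endpoint. Then $b_0$ is monotone, with norm at most $C\Gamma$. On $Q_l$, the function $g-b_0$ has a bounded number of monotone pieces and norm at most $\sqrt{a_l}+o_l$. Apply (10) once to $b_0$, and then to each monotone piece of $g-b_0$. Summing proves (13). $\square$

## 5 Optimality of the Rate

Consider any procedure that makes $n$ assessments, possibly at randomized and adaptively chosen points, and then certifies some pairs with $k$ outcomes. It *succeeds at level $\delta$* if

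- every certified pair satisfies $\Pi(u^*)\ge0$; and
- every pair with $k$ outcomes and $\mathcal E(X,Y;u^*)\ge\delta$ is certified.

In this section, levels are computed with $\mu$ uniform on $\{1/n,\dots,1\}$, whichever points are assessed. For fixed $\sigma$ and $\alpha$, Theorem 1 shows that RSD with equally spaced assessments succeeds with probability at least $1-\alpha$ at a level of order $\sigma\sqrt{k\log n/n}$.

**Theorem 3.** *Fix $m\ge2$, $\sigma>0$ and $0<\zeta<1/(2m+1)$, and let the errors be independent $N(0,\sigma^2)$. There is $c=c(m,\zeta)>0$ with the following property. For all sufficiently large $n$, all $1\le k\le n^\zeta$ and every procedure, there is $u^*\in\mathfrak U^m$ under which the procedure succeeds at level*
$$\delta=c\,\sigma\sqrt{k\log n/n}$$
*with probability at most $1/2$. Likewise, for every estimator of the levels of all pairs with $k$ outcomes, there is $u^*$ under which its maximal error is at least $\delta/2$ with probability at least $1/2$.*

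*Proof:* We use Assouad's hypercube construction (see Tsybakov 2009). Let $u_0(x)=(1-\exp(-x))/(1-\exp(-1))$. Its derivatives of positive order alternate in sign and have absolute values between $1/2$ and $2$ on $[0,1]$. Fix a smooth nonzero $\phi$ supported in $(-1/2,1/2)$, with $0\le\phi\le\phi(0)$ and $|\phi^{(i)}|\le1/2$ for $i\le m$. For an integer $p$, put
$$h=1/p,\qquad t_j=(j-\tfrac12)h,\qquad\phi_j(x)=h^m\phi\big((x-t_j)/h\big),\qquad H=\phi(0)h^m .$$
For $\omega\in\{-1,1\}^p$, the function $u_\omega=u_0+\sum_j\omega_j\phi_j$ belongs to $\mathfrak U^m$ and satisfies $|u_\omega^{(m)}|\le3$.

Fix $c_0>0$ with $32c_0<1/(2m+1)-\zeta$. Let $p$ be the least integer for which
$$V:=nhH^2/\sigma^2\le c_0\log n .$$
Then $V\sim c_0\log n$, and $p$ has order $(n/\log n)^{1/(2m+1)}$.

*Step 1: success identifies all but fewer than $k$ signs.* Let $u\in\mathfrak U^m$ and $f=u-u_\omega$. Every $m$th difference with step $\xi$ satisfies $(-1)^{m-1}\Delta_\xi^mf\ge-3\xi^m$. Placing $t_j$ at the first node and then at the second gives bounds of both signs. Hence
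$$|f(t_j)|\le2^m\sum_{0<|i|\le m}|f(t_j+i\xi)|+3\xi^m .$$
Average over $0<\xi<c_1h$, where $c_1\le1/(2m)$ and $3c_1^m\le\phi(0)/2$. For any set $A$ of $k$ indices, the Cauchy–Schwarz inequality then gives
$$\frac1k\sum_{j\in A}|f(t_j)|\le\frac H2+\frac{C\|f\|_2}{\sqrt{kh}}.\tag{15}$$

There is a pair with $k$ outcomes for which $\Pi(u)$ is a positive multiple of
$$\sum_{j\in A}\omega_j\big(u(t_j)-u_0(t_j)\big).$$
To construct it, represent the constant term by an atom at $1$, and add an atom at $0$ to make the total signed mass zero. Then normalize the positive and negative parts.

If $\Pi(u)<0$, the left side of (15) exceeds $H$. By (9), this pair satisfies
$$\mathcal E(X,Y;u_\omega)\ge C^{-1}H\sqrt{kh}-\sqrt{5/n}=C^{-1}\sigma\sqrt{kV/n}-\sqrt{5/n}\ge\delta$$
for small $c$ and large $n$. On the other hand, $\Pi(u_{\omega'})<0$ if $\omega'$ differs from $\omega$ throughout $A$. One output can therefore succeed for both $\omega$ and $\omega'$ only if they differ in fewer than $k$ places.

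Let $\hat\omega$ be a sign vector for which the output succeeds, chosen arbitrarily if there is none. Success implies that $\hat\omega$ has fewer than $k$ errors.

*Step 2: at least $k$ signs are likely to be wrong.* Draw $\omega$ uniformly. Each assessment involves at most one sign, so the likelihood factorizes even under adaptive sampling. Given the data and any internal randomization, the signs are independent, with log odds
$$\Lambda_j=2\sigma^{-2}\sum_i\phi_j(x_i)\big(\omega_j\phi_j(x_i)+e_i\big).$$
Put $V_j=\sigma^{-2}\mathbb E\sum_i\phi_j(x_i)^2$. Then $\sum_jV_j\le pV$. The noise terms are martingale differences, so $\mathbb E|\Lambda_j|\le2V_j+2\sqrt{V_j}$. Since $V\ge1$ for large $n$, we get $\mathbb E\sum_j|\Lambda_j|\le4pV$.

With probability at least $3/4$, this sum is at most $16pV$. At least $p/2$ indices then have $|\Lambda_j|\le32V$. At each of them, $\hat\omega_j$ is wrong with conditional probability at least $\frac12\exp(-32V)$, and these events are conditionally independent. The conditional mean number of errors is at least $pn^{-32c_0}/4$, which exceeds $\max\{2k,12\}$ for large $n$.

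By Chebyshev's inequality, there are then at least $k$ errors with conditional probability at least $2/3$. The average failure probability is at least $1/2$, which proves the first assertion. For the second, certify the pairs whose estimated level exceeds $\delta/2$. This succeeds whenever the maximal error is below $\delta/2$. $\square$

If $p$ is instead chosen so that $V\in[1,2]$, Step 2 leaves a fixed fraction of the signs wrong. This recovers the usual lower bound of order $n^{-m/(2m+1)}$ for estimating $u^*$ itself. For $k\le n^\zeta$, the error in Theorem 1 is smaller by a power of $n$.

## 6 Application: RSD Constrained Portfolio Investment

Hu and Stepanyan (2015) maximize an objective over
$$\Psi(r,\epsilon):=\{z\in\mathfrak Z:X(z)\succeq^\epsilon_{(m)}Y\text{ w.r.t. }r\},$$
where $X(z)$ is the outcome of decision $z$ and $Y$ is a benchmark. This relaxes the model of Dentcheva and Ruszczyński (2003). Our bounds hold for all pairs at once, so they apply to a decision chosen after the assessments are seen.

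**Corollary 1.** *Under the assumptions of Theorem 1, suppose that every pair $(X(z),Y)$ has $k$ outcomes, and let $\delta$ exceed the error bound of that theorem. With probability at least $1-\alpha$,*
$$\Psi(u^*,\epsilon+2\delta)\subseteq\Psi(\hat u,\epsilon+\delta)\subseteq\Psi(u^*,\epsilon)\qquad\text{for all }\epsilon\ge0 .$$
*The same holds for pairs with $k$ pieces, under the assumptions and with the bound of Theorem 2.*

*Proof:* If $\Pi\ge0$ throughout $\mathfrak U^m$, then $z$ belongs to all three sets. Otherwise, membership at radius $t+\delta$ for one reference gives a level of at least $t+\delta$. The level for the other reference then exceeds $t$, which gives membership at radius $t$. $\square$

Take $\epsilon=0$. On this event, the decision maker truly prefers every feasible decision to the benchmark, at least weakly. The optimal value is at least the one attainable with her true utility as the reference and radius $2\delta$. In a portfolio problem with $N$ return scenarios and wealth scaled to $[0,1]$, we may take $k=2N$. The required radius then depends on neither the number of assets nor the form of $\mathfrak Z$.

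## 7 Conclusions

Under the assumptions of Theorem 1, maximum dominance levels of lotteries with few outcomes can be estimated more accurately than the utility function that defines them. For approximately uniform assessments, a radius of order $\sqrt{k\log n/n}$ protects all comparisons with $k$ outcomes. Theorem 3 shows that this order cannot be improved in the Gaussian setting and the range of $k$ stated there.

The constants have not been optimized, and choosing the radius requires an upper bound on $\sigma$. We do not know whether condition (D) can be removed for $m\ge3$, or whether the additional logarithm in Theorem 2 is necessary.
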